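# A Fixed Point Optimization Algorithm for Finite-Dimensional Equilibrium Problems over the Fixed Point Set without Monotonicity or Minty Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equilibrium problem in $\mathbb R^n$, $n\ge2$, for a continuous bifunction, convex in its second argument, over the fixed point set of a continuous quasi-nonexpansive mapping. We assume no monotonicity, no Minty solution and no property of the generated iterates. Given a ball on which a weak coercivity condition holds, we construct an algorithm whose cluster points are all solutions. With appropriate parameters, the whole sequence converges if the solution set is totally disconnected, and it converges for an arbitrary solution set if a tolerance decreases slowly enough. For a $\tau$-Hölder bifunction with known constants, accuracy $\varepsilon$ on the ball can be reached with $O(\varepsilon^{-(n-1)/\tau})$ convex subproblems and evaluations of the mapping. In fixed dimension this order is optimal, even among randomized methods. A slower variant, again with slowly decreasing tolerance, replaces coercivity by the existence of a solution.

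2020 Mathematics Subject Classification: 65K15, 90C33, 47H09, 90C60.

Keywords and phrases: equilibrium problem, fixed point set, quasi-nonexpansive mapping, topological degree, oracle complexity.

## 1. Introduction

Equilibrium problems provide a common model for minimization, saddle point problems and noncooperative games [2]. Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The problem is to

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C, \qquad EP(f,C)$$

and we write $Sol(f,C)$ for its solution set. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality.

When $C$ is explicit, monotonicity can be replaced by the *Minty condition*: some $\bar x\in C$ satisfies $f(y,\bar x)\le0$ for all $y\in C$. Projection methods converge under this condition [9, 10, 24], and Lipschitz variational inequalities satisfying it can be solved approximately in polynomial time [1]. Without it, one can use simplicial methods [12, 22] or global minimization of a gap function [20].

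In applications such as power control [17], the feasible set is known only as the set $Fix(T)$ of fixed points of a mapping $T:C\to C$. This leads to $EP(f,Fix(T))$. Yamada [23] treated strongly monotone variational inequalities over $Fix(T)$, and Iiduka and Yamada [18] gave a subgradient-type method for bifunctions. Recent work on implicit constraints, such as [4], obtains convergence of the iterates from convexity of the objective and a condition of Attouch–Czarnecki type.

The closest work to ours is that of Hai [14], who extended a method of Iiduka [17]. For firmly nonexpansive $T$ and $\tau$-Hölder $f$, he considered

$$\begin{cases}y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ z^k=T(y^k),\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k,\end{cases}\tag{1}$$

with $\limsup\alpha_k<1$ and $\sum\lambda_k^{1/(2-\tau)}<\infty$. His Theorem 1 gives convergence to a point of $Sol(f,Fix(T))$ provided that $Sol(f,C)\ne\emptyset$ and, for some $k_0$,

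$$\{x\in Fix(T):f(x^k,x)\le0\ \ \forall k\ge k_0\}\neq\emptyset,\qquad \|x^k-z^k\|=o(\lambda_k).\tag{2}$$

Both conditions in (2) concern the entire generated sequence. Even for a rotation of the plane, the second fails for all admissible parameters unless the method starts at the solution (Example 1). This raises the following question: *can $EP(f,Fix(T))$ be solved without monotonicity, under assumptions on $f$ and $T$ alone, and at what cost?*

We answer it with a different algorithm. Let $f$ be continuous and convex in its second argument, and let $T$ be continuous and quasi-nonexpansive. Our results are as follows.

- Under a weak coercivity condition on a known ball, every cluster point is a solution. The whole sequence converges if the solution set is totally disconnected and a depth parameter tends to infinity. This case needs no modulus of continuity for $f$ and no error bound for $T$. For an arbitrary solution set, the sequence converges if the tolerance decreases slowly enough (Theorem 1).
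- For $\tau$-Hölder $f$ with known constants and depth parameter zero, accuracy $\varepsilon$ on that ball costs $O(\varepsilon^{-(n-1)/\tau})$ subproblems and evaluations of $T$. The same run converges if $T$ has a Hölder error bound, whose constants need not be known (Corollary 1). This order is optimal even for an explicit feasible set (Theorem 3).
- Without coercivity, a variant converges on every solvable problem if the tolerance decreases slowly enough (Theorem 2). This includes every problem covered by the convergence theorem of [14].

Several ingredients come from earlier work. Piecewise affine approximations and homotopies between them are due to Scarf [22] and Eaves [12]. Subdivision guided by the degree appears in [19], and the exponent $n-1$ for approximate Brouwer fixed points on a cube comes from [6, 7, 15]. Nested cubical components of nonzero degree are used in [5], in a model where a modulus of continuity is available. Choosing the first surviving branch is the usual argument for König's lemma. Our approximation of $Fix(T)$ combines ellipsoid cuts, used for fixed points in [16], with Dudley's net on an outer sphere [11]. Our contribution is to obtain convergence of the whole sequence together with the optimal exponent for an implicit feasible set whose approximation error is unknown.

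Section 2 collects the tools. Section 3 contains the algorithm and its analysis, and Section 4 gives examples.

## 2. Mathematical Preliminaries

Throughout, $n\ge2$. We write $B_r$ for the closed ball of radius $r$ about the origin, $d(x,A)$ for the distance from $x$ to $A$, and $Pr_A$ for the metric projection onto a closed convex set $A$. The symbol $c_n$ denotes positive constants depending only on $n$.

A mapping $T:C\to C$ is *quasi-nonexpansive* if $\|T(q)-x\|\le\|q-x\|$ for all $q\in C$ and $x\in Fix(T)$. Nonexpansive mappings, and hence firmly nonexpansive ones, have this property. For $q\in C$, put

$$H(q):=\{x\in\mathbb R^n:\langle q-T(q),x-q\rangle\le-\tfrac12\|q-T(q)\|^2\}.$$

Expanding the squares shows that a quasi-nonexpansive $T$ satisfies $Fix(T)=C\cap\bigcap_{q\in C}H(q)$. In particular, $Fix(T)$ is closed and convex.

A *region* is a finite union of closed axis-parallel cubes. If $U$ is a region and $G:U\to\mathbb R^n$ is continuous with no zero on $\partial U$, we write $\deg(G,U)$ for the Brouwer degree of $G$ on the interior of $U$ at $0$.

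**Proposition 1** (See [8, Chapter 1]).

(a) *The degree depends only on $G|_{\partial U}$ and is invariant under homotopies with no zero on $\partial U$. The identity has degree one if $0$ is interior to $U$.*

(b) *If $\deg(G,U)\neq0$, then $G$ has a zero in $U$.*

(c) *If $U$ is a finite union of regions $U_i$ with disjoint interiors and $G$ has no zero on any $\partial U_i$, then $\deg(G,U)=\sum_i\deg(G,U_i)$.*

For a piecewise affine mapping, the degree is obtained by a finite computation on the boundary.

**Proposition 2** (See [13, Chapter 3]). *Given an ellipsoid $E$ with center $\xi$ and a vector $w\ne0$, an explicit formula gives an ellipsoid that contains $\{x\in E:\langle w,x-\xi\rangle\le0\}$ and has volume less than $e^{-1/(2n+2)}\operatorname{vol}E$.*

We call this update a *cut with normal $w$*. A *continuum* is a nonempty compact connected set. A set is *totally disconnected* if it has no connected subset with more than one point. Every countable subset of $\mathbb R^n$ is totally disconnected.

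**Proposition 3** (See [21, Chapters I and IV]). *The intersection of a decreasing sequence of continua is a continuum. Every sequence of continua in a compact subset of $\mathbb R^n$ has a subsequence converging to a continuum in the Hausdorff metric.*

Let $e_1,\dots,e_n$ be the standard basis. A *discrete Brouwer function* is a mapping $g:\{0,\dots,M\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ such that $v+g(v)\in\{0,\dots,M\}^n$ for all $v$, and $\|g(v)-g(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

**Proposition 4** (See [7, Theorem 2.2]). *For all large $M$, a randomized algorithm that finds a zero of every discrete Brouwer function needs, on some such function, an expected number of at least $c_nM^{n-1}$ evaluations.*

We also use a standard truncation argument (cf. [2]).

**Lemma 1.** *Let $A\subset C$ be convex, let $x\in Sol(f,A\cap B_R)$, and let $f(x,\cdot)$ be convex. If some $u\in A$ satisfies $\|u\|<R$ and $f(x,u)\le0$, then $x\in Sol(f,A)$. In particular, this holds when $\|x\|<R$.*

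**Proof.** For $y\in A$ and small $t>0$, the point $u+t(y-u)$ lies in $A\cap B_R$. Hence $0\le f(x,u+t(y-u))\le tf(x,y)$. For the last assertion, take $u=x$. □

## 3. Fixed Point Optimization Algorithm

**Assumption 1.**

(A1) The set $C\subset\mathbb R^n$ is nonempty, closed and convex.

(A2) The mapping $T:C\to C$ is continuous and quasi-nonexpansive, and $Fix(T)\ne\emptyset$.

(A3) The bifunction $f:C\times C\to\mathbb R$ is continuous. For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.

(A4) A number $R\ge1$ is given such that $K:=Fix(T)\cap B_R$ is nonempty and, for each $x\in K$ with $\|x\|=R$, some $u\in K$ satisfies $\|u\|<R$ and $f(x,u)\le0$.

Condition (A4) holds for every $f$ if $Fix(T)$ lies in the interior of $B_R$. It also holds if that interior contains a Minty point of $f$ on $Fix(T)$. It is removed in Theorem 2.

**Problem 1.** Under Assumption 1, find a point of $Sol(f,Fix(T))$.

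Put $D:=C\cap B_R$ and $S:=Sol(f,K)$. The set $S$ is compact, and $S=Sol(f,Fix(T))\cap B_R$ by Lemma 1. For the analysis, define

$$\omega(t):=\max\{|f(x,y)-f(x',y')|:x,x',y,y'\in D,\ \|x-x'\|\le t,\ \|y-y'\|\le t\},$$

$$\rho(t):=\max\{d(x,K):x\in D,\ \|x-T(x)\|\le t\}.$$

Both functions are nondecreasing and, by compactness, tend to $0$ as $t\to0$.

Iteration $k\ge1$ uses the mesh $h_k:=2^{-k}R$ and tolerances $\varepsilon_k>0$ and $\delta_k\in(0,4^{-k}]$. It begins by approximating $K$ from outside.

**Procedure 1** (Outer approximation)

Choose at most $c_n2^{k(n-1)/2}$ points on the sphere $\partial B_{3R}$ such that every point of the sphere is within $\sqrt{Rh_k}$ of one of them. For each chosen point $a$, start from the ellipsoid $B_{2R}$ and make $\lceil2n(n+1)\ln(8R/\delta_k)\rceil$ cuts. At the current center $\xi$, put $q:=Pr_D(\xi)$ and use the first applicable rule:

1. If $\|\xi-q\|>\delta_k/4$, cut with normal $\xi-q$.
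2. If $\|q-T(q)\|>\delta_k$, cut with normal $q-T(q)$ and *store* $H(q)$.
3. Otherwise, cut with normal $\xi-a$ and *mark* $q$.

Let $K_k$ be the intersection of $D$ with all stored half-spaces.

**Lemma 2.** *We have $K\subset K_k$, and every $x\in K_k$ is within $h_k$ of the convex hull of the marked points. Moreover,*

$$d(x,K)\le r_k:=h_k+\rho(\delta_k).$$

*If $T$ is nonexpansive, then also $\|x-T(x)\|\le5h_k$.*

**Proof.** Write $h=h_k$ and $\delta=\delta_k$. The inclusion follows from $Fix(T)\subset H(q)$. Fix $x\in K_k$. We claim that, for each chosen point $a$, some marked point $q$ satisfies

$$\|a-q\|\le\|a-x\|+\delta/2.\tag{3}$$

Suppose that this fails for some $a$, and let $w$ be the unit normal of a cut in the run for $a$. Under rules 1, 2 and 3, respectively, $\langle w,x-\xi\rangle$ is at most

$$-\|\xi-q\|,\qquad-\tfrac12\|q-T(q)\|+\tfrac\delta4,\qquad\|a-x\|-\|a-q\|+\tfrac\delta4 .$$

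Each bound is less than $-\delta/4$. Thus every ellipsoid of the run contains $x+B_{\delta/4}$. By Proposition 2, the last one has smaller volume than this ball, a contradiction.

Let $P\subset D$ be the convex hull of the marked points, let $\bar x:=Pr_P(x)$, and let $t:=\|x-\bar x\|$. Suppose $t>0$ and put $\nu:=(x-\bar x)/t$. The ray from $x$ in direction $\nu$ meets $\partial B_{3R}$ at $x+\sigma\nu$ with $\sigma\ge2R$. Take a chosen point $a$ within $\sqrt{Rh}\le R$ of $x+\sigma\nu$. Then $\alpha:=\langle\nu,a-x\rangle\ge R$, and the component of $a-x$ orthogonal to $\nu$ has norm at most $\sqrt{Rh}$. Hence

$$\|a-x\|\le\sqrt{\alpha^2+Rh}\le\alpha+h/2.$$

On the other hand, $\|a-q\|\ge\langle\nu,a-q\rangle\ge\alpha+t$ for every $q\in P$. Now (3) gives $t\le(h+\delta)/2\le h$.

Write $\bar x=\sum\mu_iq_i$ as a convex combination of marked points. Since $\|q_i-T(q_i)\|\le\delta$ and $d(\cdot,K)$ is convex, we have $d(\bar x,K)\le\rho(\delta)$. Thus $d(x,K)\le r_k$.

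If $T$ is nonexpansive, then $\|q_i-T(\bar x)\|\le\delta+\|q_i-\bar x\|$, and so

$$\|\bar x-T(\bar x)\|^2=\sum\mu_i\big(\|q_i-T(\bar x)\|^2-\|q_i-\bar x\|^2\big)\le4R\delta+\delta^2\le5h^2.$$

Therefore $\|x-T(x)\|\le(2+\sqrt5)h\le5h$. □

Let $X:=[-2R,2R]^n$. Repeated subdivision into $2^n$ equal *children* gives the closed *dyadic cubes* of depth $j\ge0$, with side $s_j:=2^{2-j}R$. Fix an enumeration of all finite unions of dyadic cubes. The word "first" refers to this enumeration when applied to such sets.

The cubes of depth $k+2$ have side $h_k$, and we call their vertices the *nodes of level $k$*. Triangulate these cubes by the standard Kuhn triangulation. Its simplices have diameter $\sqrt n\,h_k$, and the boundary of each dyadic cube of depth at most $k+2$ is a union of their faces.

For a node $v$ of level $k$, with $\lambda_k:=2R^2/\varepsilon_k$, define

$$\begin{cases}p_k(v):=Pr_{K_k}(v),\\ z_k(v):=\operatorname{argmin}\{\lambda_kf(p_k(v),y)+\frac12\|y-p_k(v)\|^2:y\in K_k\}.\end{cases}\tag{4}$$

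We call the computation of $z_k(v)$ a *subproblem*. Since $K_k\subset B_R$,

$$f(p_k(v),z_k(v))\le f(p_k(v),y)+\varepsilon_k,\qquad\forall y\in K_k.\tag{5}$$

The node $v$ is *accepted* if

$$\|v-p_k(v)\|\le\sqrt n\,h_k\quad\text{and}\quad f(p_k(v),z_k(v))\ge-\varepsilon_k.$$

Let $G_k:X\to\mathbb R^n$ be affine on each simplex, with $G_k(v)=v-z_k(v)$ at the nodes. Put $G_0:=G_1$, and let

$$Z_k:=\{x\in X:(1-t)G_{k-1}(x)+tG_k(x)=0\text{ for some }t\in[0,1]\}.$$

Since $x-G_l(x)\in K_l\subset D$ for all $l\ge1$, we have $Z_k\subset D$.

A dyadic cube $\Delta$ of depth at most $k+2$ is *$k$-active* if $\partial\Delta$ contains an accepted node of level $k$ or a zero of $G_k$, or if it contains neither and $\deg(G_k,\Delta)\ne0$. Only nodes on $\partial\Delta$ are needed to decide this. The algorithm solves (4) only at the nodes it needs.

**Algorithm 1** (Fixed point optimization algorithm with subdivision)

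**Step 0.** Choose positive numbers $\varepsilon_k\to0$ and $\delta_k\le4^{-k}$. Choose nondecreasing integers $0\le m_k\le k$ such that either $m_k\equiv0$ or $m_k\to\infty$. Set $k:=1$.

**Step 1.** Compute $K_k$ by Procedure 1. Let $\mathcal E_k$ be the family of cubes of depth $m_k$ that are $k$-active or whose boundary meets $Z_k$, and let $E_k$ be their union. For $0\le j\le m_k$, let $A_{j,k}$ be the union of the cubes of depth $j$ that contain a member of $\mathcal E_l$ for some $l\le k$ with $m_l\ge j$.

**Step 2.** Set $W_{0,k}:=X$. For $j=1,\dots,m_k$, let $W_{j,k}$ be the first connected component of $A_{j,k}$ that lies in $W_{j-1,k}$ and on which $G_k$ has nonzero degree. Let $j_k$ be the least $j\ge0$ such that

$$W_{j,k}\cap E_k\ \text{ contains a continuum of diameter at least }s_j.\tag{6}$$

**Step 3.** Take the first $k$-active cube of depth $j_k$ contained in $W_{j_k,k}$. Pass repeatedly to the first $k$-active child, until a cube $\Delta_k$ of depth $k+2$ is reached. If $\Delta_k$ has an accepted vertex $v$, set $x^k:=p_k(v)$. Otherwise, let $x^k$ be a zero of $G_k$ in $\Delta_k$.

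**Step 4.** Increase $k$ by one and return to Step 1.

When $m_k\equiv0$, Step 2 is trivial and Step 3 starts from $X$. The next lemma relates the tests in the algorithm to the solution set.

**Lemma 3.** *Let $Y_k$ consist of $Z_k$ and the accepted nodes of level $k$.*

(a) *If $x=p_k(v)$ for an accepted node $v$, or if $G_k(x)=0$, then $x\in K_k$ and*

$$f(x,y)\ge-2\varepsilon_k-2\omega(\sqrt n\,h_k),\qquad\forall y\in K.$$

(b) *If $u^i\in Y_{k_i}$, $k_i\to\infty$ and $u^i\to u$, then $u\in S$.*

(c) *Suppose that*

$$\varepsilon_k\ge\omega\big(\sqrt n\,h_k+\rho(\delta_k)\big).\tag{7}$$

*Then every node of level $k$ within $\sqrt n\,h_k$ of $S$ is accepted. Consequently, every dyadic cube of depth at most $k+2$ whose boundary meets $S$ is $k$-active.*

**Proof.** We prove (a) and (b) together. For an accepted node $v$, inequality (5) gives $f(p_k(v),y)\ge-2\varepsilon_k$ for all $y\in K$. Also, $\|v-p_k(v)\|\le\sqrt n\,h_k$ and $d(p_k(v),K)\le r_k$.

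Now let $x\in Z_k$. Then $x$ is a convex combination of points $z_l(v)$ with $l\in\{k-1,k\}$, $l\ge1$, and $\|v-x\|\le\sqrt n\,h_l$. Since $f(x,\cdot)$ is convex and $f(x,x)=0$, one of these points satisfies $f(x,z_l(v))\ge0$. For that point, put $p:=p_l(v)$ and $r:=\|p-x\|$. By (5), every $y\in K$ satisfies

$$f(x,y)\ge f(p,y)-\omega(r)\ge f(p,z_l(v))-\varepsilon_l-\omega(r)\ge-\varepsilon_l-2\omega(r).\tag{8}$$

Nonexpansiveness of the projection gives $r\le\sqrt n\,h_l+d(x,K_l)$.

If $G_k(x)=0$, we can use only points with $l=k$. Then $x\in K_k$ and $r\le\sqrt n\,h_k$, which completes (a).

For general $x\in Z_k$ with $k\ge2$, Lemma 2 and convexity give $d(x,K_l)\le d(x,K)\le\max\{r_{k-1},r_k\}$. Thus all the errors above tend to zero, and continuity of $f$ proves (b).

(c) Let $x^*\in S$ and $\|v-x^*\|\le\sqrt n\,h_k$. Since $x^*\in K_k$, both $\|v-p_k(v)\|$ and $\|p_k(v)-x^*\|$ are at most $\sqrt n\,h_k$. Choose $y\in K$ within $r_k$ of $z_k(v)$. Then

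$$f(p_k(v),z_k(v))\ge f(x^*,y)-\omega\big(\sqrt n\,h_k+\rho(\delta_k)\big)\ge-\varepsilon_k,$$

so $v$ is accepted. If $x^*\in\partial\Delta$, such a node $v$ can be chosen on $\partial\Delta$. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined and has the following properties.*

(a) *Iteration $k$ uses at most $c_n2^{m_k+k(n-1)}$ subproblems and $c_n2^{k(n-1)/2}\ln(8R/\delta_k)$ evaluations of $T$. Its output lies in $D$ and satisfies*

$$d(x^k,K)\le h_k+\rho(\delta_k),\qquad\min_{y\in K}f(x^k,y)\ge-2\varepsilon_k-2\omega(\sqrt n\,h_k).$$

*If $T$ is nonexpansive, then $\|x^k-T(x^k)\|\le5h_k$.*

(b) *The set $S$ is nonempty and $d(x^k,S)\to0$.*

(c) *The whole sequence $\{x^k\}$ converges to a point of $Sol(f,Fix(T))$ if at least one of the following holds:*

(i) *$S$ is totally disconnected and $m_k\to\infty$;*

(ii) *inequality* (7) *holds for all large $k$.*

**Proof.** We first check that every step can be carried out. The homotopy $x-t(x-G_k(x))$, $t\in[0,1]$, vanishes only in $B_R$. Hence $\deg(G_k,X)=1$, and $X$ is $k$-active.

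A $k$-active cube of depth less than $k+2$ has a $k$-active child. Indeed, if no child has an accepted node or a zero on its boundary, then neither does the parent. The parent then has nonzero degree, and Proposition 1(c) applies. By the same proposition, a union of cubes of one depth $j\le k+2$ on which $G_k$ has nonzero degree contains a $k$-active cube of depth $j$. It follows that $\mathcal E_k\ne\emptyset$ and

$$E_k\subset A_{m_k,k}\subset\dots\subset A_{0,k}=X.$$

Let $W$ be a component of $A_{j,k}$. We claim that

$$\partial W\cap Z_k=\emptyset.\tag{9}$$

A point $x$ in this intersection is interior to $X$ and lies on a grid hyperplane of depth $j$. Every cube of depth $m_k$ containing $x$ therefore has $x$ on its boundary and belongs to $\mathcal E_k$. Hence all cubes of depth $j$ containing $x$ lie in $A_{j,k}$. This makes $x$ interior to $W$, a contradiction.

Thus $\deg(G_k,W)$ is defined. If $j<m_k$, then $W$ is the union of the components of $A_{j+1,k}$ that it contains and of cubes of depth $m_k$ outside $\mathcal E_k$, all with disjoint interiors. These last cubes have no boundary zero and have degree zero. So if $W$ has nonzero degree, one of those components does too, and all $W_{j,k}$ exist.

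The set $W_{m_k,k}$ contains a $k$-active cube of depth $m_k$, so (6) holds for $j=m_k$. Hence $j_k$ and $\Delta_k$ exist. Being $k$-active, $\Delta_k$ contains an accepted vertex or a zero of $G_k$. Thus $x^k$ exists, and

$$d(x^k,\Delta_k\cap Y_k)\le\sqrt n\,h_k.\tag{10}$$

(a) Steps 1 and 2, and Step 3 down to depth $m_k$, need only the nodes of levels $k-1$ and $k$ on the grid hyperplanes of depth $m_k$. There are at most $2n(2^{m_k}+1)(2^{k+2}+1)^{n-1}$ of them.

At each further depth $i\le k+2$, Step 3 examines at most $2^n$ cubes, each with at most $2n(2^{k+2-i}+1)^{n-1}$ boundary nodes. Since $n\ge2$, the sum over $i$ is at most $c_n2^{k(n-1)}$. The mapping $T$ is evaluated only in Procedure 1, at most once per cut. The remaining assertions follow from Lemmas 2 and 3(a).

(b) The sets $Y_k$ are nonempty subsets of the compact set $X$. By Lemma 3(b), $S\ne\emptyset$ and

$$\sup_{u\in Y_k}d(u,S)\to0.\tag{11}$$

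Together with (10), this proves (b).

(c) We establish three claims.

*Claim 1. Under* (ii), *if $j_k$ and $W_{j_k,k}$ are eventually constant, then $\{x^k\}$ converges.*

Fix a dyadic cube $\Delta$. If $\partial\Delta$ meets $S$, then $\Delta$ is $k$-active for all large $k$, by Lemma 3(c). Otherwise, (11) shows that $\partial\Delta\cap Y_k=\emptyset$ for all large $k$. For those $k$, activity is decided by the degree alone, and $\deg(G_k,\Delta)=\deg(G_{k-1},\Delta)$ by homotopy invariance. In both cases, whether $\Delta$ is $k$-active is eventually independent of $k$.

Each choice of a cube in Step 3 is made among finitely many cubes in a fixed order. By induction on the depth, the cube chosen at any fixed depth is eventually constant. These limiting cubes are nested and shrink to a point. By (10), $\{x^k\}$ converges to that point.

Claim 1 settles the case $m_k\equiv0$. From now on, let $m_k\to\infty$. Each member of $\mathcal E_k$ meets $Y_k$ and has diameter $\sqrt n\,s_{m_k}\to0$. Hence (11) gives

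$$\max_{u\in E_k}d(u,S)\to0.\tag{12}$$

*Claim 2. For each $j$, the set $W_{j,k}$ equals a fixed set $W_j$ for all large $k$, and $\Gamma:=\bigcap_jW_j$ is a continuum contained in $S$.*

For fixed $j$, the sets $A_{j,k}$ increase with $k$ and have finitely many possible values. They are therefore eventually equal to a set $A_j$. By (9), each component $W$ of $A_j$ satisfies $\deg(G_k,W)=\deg(G_{k-1},W)$ for all large $k$. Induction on $j$ now shows that $W_{j,k}$ is eventually constant.

The sets $W_j$ are decreasing continua, so $\Gamma$ is a continuum by Proposition 3. Every point of $W_j$ is within $\sqrt n\,s_j$ of some $E_l$ with $l\ge m_l\ge j$. Letting $j\to\infty$ and using (12), we obtain $\Gamma\subset S$.

Call $j$ *wide* if $W_j\cap S$ contains a continuum of diameter at least $s_j$.

*Claim 3. If $j$ is not wide, then* (6) *fails for all large $k$. If $j$ is wide and* (ii) *holds, then* (6) *holds for all large $k$.*

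Suppose that (6) holds for infinitely many $k$. By Proposition 3, a subsequence of the corresponding continua converges to a continuum of diameter at least $s_j$. By Claim 2 and (12), this limit lies in $W_j\cap S$. Thus $j$ is wide.

Conversely, assume (ii), and let $\Lambda\subset W_j\cap S$ be a continuum of diameter at least $s_j$. For large $k$, no cube of depth $m_k$ contains $\Lambda$. Since $\Lambda$ is connected, any such cube that meets $\Lambda$ has a boundary point in $\Lambda$, and is $k$-active by Lemma 3(c). Hence $\Lambda\subset E_k$, which gives (6).

We can now finish the proof. Suppose first that no $j$ is wide, as is always the case under (i). Then $\operatorname{diam}\Gamma<s_j$ for every $j$, so $\Gamma=\{x^*\}$ and the compact sets $W_j$ shrink to $x^*$. Claim 3 gives $j_k\to\infty$. For each fixed $j$, we therefore have $\Delta_k\subset W_j$ for all large $k$. By (10), $x^k\to x^*$.

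Suppose next that (ii) holds and some index is wide. Let $j^*$ be the least one. By Claims 2 and 3, $j_k=j^*$ and $W_{j_k,k}=W_{j^*}$ for all large $k$. Claim 1 gives convergence.

In every case, the limit belongs to $S\subset Sol(f,Fix(T))$ by (b). □

**Remark 1.** Unlike (2), condition (7) does not involve the iterates. Its right-hand side tends to zero for all $f$ and $T$ in Assumption 1. Hence, for each such problem, it holds whenever $\varepsilon_k\to0$ slowly enough. Case (i) places no restriction on the speed of $\{\varepsilon_k\}$.

We say that $T$ has a *Hölder error bound* if $\rho(t)\le\kappa t^\gamma$ for some $\kappa,\gamma>0$. By the Łojasiewicz inequality [3, Corollary 2.6.7], this holds whenever $C$ and $T$ are semialgebraic.

**Corollary 1.** *Let Assumption 1 hold, and let $\omega(t)\le Qt^\tau$ with $Q>0$ and $\tau\in(0,1]$.*

(a) *Take $\varepsilon_k=1/k$ and $\delta_k=4^{-k}$. If $T$ has a Hölder error bound, then $\{x^k\}$ converges to a solution. None of $Q,\tau,\kappa,\gamma$ has to be known.*

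(b) *Take $\varepsilon_k=Q(2\sqrt n\,h_k)^\tau$, $\delta_k=4^{-k^2}$ and $m_k\equiv0$. For $0<\varepsilon\le Q$, after $O((Q/\varepsilon)^{(n-1)/\tau})$ subproblems and evaluations of $T$ in total, the current iterate and all later ones satisfy*

$$\min_{y\in K}f(x^k,y)\ge-\varepsilon.$$

*If $T$ is nonexpansive, they also satisfy $\|x^k-T(x^k)\|\le(\varepsilon/Q)^{1/\tau}$. The implied constant depends only on $n$, $R$ and $\tau$. If $T$ has a Hölder error bound, the same sequence converges to a solution.*

**Proof.** In (a), the right-hand side of (7) is bounded by a geometrically decreasing sequence, so (7) holds for large $k$.

In (b), Theorem 1(a) gives $\min_{y\in K}f(x^k,y)\ge-4\varepsilon_k$, and the first $k$ iterations cost $O(2^{k(n-1)})$. The first $k$ with $4\varepsilon_k\le\varepsilon$ satisfies $2^k=O((Q/\varepsilon)^{1/\tau})$, and from then on $5h_k\le(\varepsilon/Q)^{1/\tau}$. Under a Hölder error bound, $\rho(\delta_k)\le\kappa4^{-\gamma k^2}\le\sqrt n\,h_k$ for large $k$, which gives (7). □

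**Remark 2.** Taking $m_k\to\infty$ in Corollary 1(b) also secures case (i) of Theorem 1. The cost bound is multiplied by $2^{m_k}$, which may grow as slowly as we wish. Our counts concern access to $f$ and $T$. They exclude the arithmetic of projections and degree computations. Also, subproblem (4) has a ball constraint and finitely many linear constraints that are absent from (1).

We now remove (A4), at the price of examining all nodes. For each positive integer $R$, the objects $D,K,X,h_k,K_k$ and the accepted nodes are defined as above. Let $V_k(R)$ be the set of accepted nodes of level $k$ with $\|v\|\le R/2+\sqrt n\,h_k$. We put $V_k(R)=\emptyset$ if $D$ or $K_k$ is empty.

**Algorithm 2** (Variant with unknown radius)

**Step 0.** Choose $\{\varepsilon_k\}$ and $\{\delta_k\}$ as in Algorithm 1. Set $k:=1$.

**Step 1.** Find the least $R\in\{1,\dots,k\}$ with $V_k(R)\ne\emptyset$. If there is none, take any $x^k\in C$. Otherwise, start from $X$ and pass $k+2$ times to the first child meeting $V_k(R)$. Set $x^k:=p_k(v)$ for some $v\in V_k(R)$ in the last cube.

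**Step 2.** Increase $k$ by one and return to Step 1.

**Theorem 2.** *Assume* (A1)–(A3) *and $Sol(f,Fix(T))\ne\emptyset$. Let $R_*$ be the least positive integer such that $B_{R_*/2}$ contains a solution. If* (7), *taken for the radius $R_*$, holds for all large $k$, then the sequence generated by Algorithm 2 converges to a point of $Sol(f,Fix(T))$.*

**Proof.** Fix $R\le R_*$ and put $S_R:=Sol(f,Fix(T))\cap B_{R/2}$. Suppose that $V_k(R)\ne\emptyset$ for infinitely many $k$. The proof of (3) does not use (A4), so marked points exist for these $k$. Compactness and continuity of $T$ then give $K\ne\emptyset$. This is the only part of (A4) used in Lemmas 2 and 3, with $S=Sol(f,K)$. By Lemmas 3(b) and 1, every limit of points $v^i\in V_{k_i}(R)$ with $k_i\to\infty$ lies in $S_R$.

For $R<R_*$, the set $S_R$ is empty, so $V_k(R)$ is empty for large $k$. For $R=R_*$, a dyadic cube disjoint from $S_R$ is disjoint from $V_k(R)$ for large $k$. A dyadic cube meeting $S_R$ meets $V_k(R)$ for all large $k$, by Lemma 3(c).

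Thus the selected radius is eventually $R_*$, and the cube selected at each fixed depth is eventually constant. The limiting cubes all meet $S_{R_*}$, so they shrink to a point of this closed set. Since $\|x^k-v\|\le\sqrt n\,h_k$, the sequence converges to that point. □

Finally, we show that the order in Corollary 1(b) is optimal. We allow a method to obtain the entire function $f(x,\cdot)$ in one *query* at a point $x$ of its choice. One query suffices for subproblem (4) and its acceptance test, or for the subproblem in (1).

**Theorem 3.** *Let $C=[-1,2]^n$, let $T$ be the identity on $C$, and let $R=3\sqrt n$. Fix $Q>0$ and $\tau\in(0,1]$. Consider a possibly randomized method that, for every $f$ satisfying* (A3) *and $\omega(t)\le Qt^\tau$, returns $x\in C$ with $\min_{y\in C}f(x,y)\ge-\varepsilon$. If $\varepsilon/Q$ is small enough, its worst-case expected number of queries is at least $c(Q/\varepsilon)^{(n-1)/\tau}$, where $c>0$ depends only on $n$ and $\tau$.*

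**Proof.** Let $M$ be the largest integer less than $(Q/(12n^2\varepsilon))^{1/\tau}$. Given a discrete Brouwer function $g$, let $\tilde g$ be its piecewise multilinear interpolation on $[0,M]^n$. Put

$$\hat g(x):=\tilde g\big(M\,Pr_{[0,1]^n}(x)\big),\qquad f(x,y):=-\frac{Q}{12nM^\tau}\langle\hat g(x),y-x\rangle .$$

Then (A3) holds and $\|\hat g\|\le1$. For $\|x-x'\|\le t$,

$$\|\hat g(x)-\hat g(x')\|\le2\sqrt n\min\{Mt,1\}\le2\sqrt n\,(Mt)^\tau.$$

Since $\operatorname{diam}C=3\sqrt n$, it follows that

$$\omega(t)\le\frac Q{12n}\big(6nt^\tau+2\min\{t,3\sqrt n\}\big)\le Qt^\tau.$$

The boundary condition on $g$ gives $\hat g_i(x)\le0$ when $x_i\ge1$, and $\hat g_i(x)\ge0$ when $x_i\le0$. Hence $y:=x+\hat g(x)\in C$ for every $x\in C$.

Take a unit grid cube containing $M\,Pr_{[0,1]^n}(x)$, and suppose that $g$ has no zero at its vertices. The values at these vertices are signed basis vectors, no two of them opposite. Therefore $\|\hat g(x)\|_1=1$, and

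$$f(x,y)=-\frac{Q\|\hat g(x)\|^2}{12nM^\tau}\le-\frac{Q}{12n^2M^\tau}<-\varepsilon.$$

So the output of the method reveals a zero of $g$ after at most $2^n$ further evaluations. Each query can also be answered with at most $2^n$ evaluations of $g$. By Proposition 4, the worst-case expected number $N$ of queries satisfies $2^n(N+1)\ge c_nM^{n-1}$, which proves the assertion. □

## 4. Examples

The following examples are worked out analytically.

**Example 1.** Let $n=2$, $C=B_2$ and $T=Pr_{B_1}$. Let $f(x,y)=\langle F(x),y-x\rangle$ with $F(x)=Jx-\beta x$, where $J$ is the rotation by $\pi/2$ and $\beta\ge0$. For $0\ne x\in B_1$, the point $y=-\|x\|F(x)/\|F(x)\|$ lies in $B_1$ and

$$f(x,y)=-\big(\sqrt{1+\beta^2}-\beta\big)\|x\|^2<0.$$

Hence $0$ is the only solution. If $\beta>0$, then $f(x,0)=\beta\|x\|^2>0$ for $x\ne0$. Since every Minty point is a solution, the Minty condition fails in this case.

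Run (1) from $x^1\ne0$ with bounded positive $\lambda_k$ and $\alpha_k\in[0,1)$. Then $z^k=\theta_k(x^k-\lambda_kF(x^k))$ for some $\theta_k\in(0,1]$. By induction, $\langle x^{k+1},x^k\rangle>0$, so no iterate is zero. If $x^k\to0$, then eventually $\theta_k=1$ and $\langle x^{k+1},x^k\rangle\ge\|x^k\|^2$. This gives $\|x^{k+1}\|\ge\|x^k\|>0$, a contradiction.

Thus (1) does not converge to the solution. For $\beta=0$, all hypotheses of [14, Theorem 1] hold with admissible parameters except the second condition in (2), which must therefore fail. Algorithm 1 with $R=2$ converges to $0$ for every $\beta\ge0$ and all admissible parameters, by Theorem 1(b).

**Example 2.** Let (A1) and (A2) hold, with $Fix(T)$ in the interior of $B_R$. Let $F:C\to\mathbb R^n$ be locally Lipschitz, and put $f_b(x,y)=\langle F(x)-b,y-x\rangle$. The solutions are the points $Pr_K(u)$ for which

$$F(Pr_K(u))+u-Pr_K(u)=b.$$

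The left-hand side is a Lipschitz mapping of $u\in\mathbb R^n$. By the area formula, almost every $b$ has finitely many preimages in each ball. For such $b$, the solution set is countable. Hence Algorithm 1 with $m_k\to\infty$ converges for almost every $b$, with no error bound on $T$.

**Example 3.** In the power control model of [14, 17], $C$ is a box and each signal quality requirement becomes a half-space $D_i$ after clearing denominators. For positive weights $w_i$ summing to one, the constraint mapping is

$$T(x)=\tfrac12x+\tfrac12Pr_C\Big(\sum_iw_iPr_{D_i}(x)\Big).$$

It is nonexpansive and piecewise affine, so it has a Hölder error bound. Consider the variational inequality for $F=-(\partial U_i/\partial x_i)_{i=1}^n$, where the utilities $U_i$ are smooth on a neighborhood of $C$. Its bifunction is Lipschitz on $C\times C$, and (A4) holds once $C$ lies in the interior of $B_R$. Corollary 1(a) therefore guarantees convergence in advance, whereas the last condition in (2) is checked numerically in [14].

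## 5. Conclusion

We have given an algorithm for finite-dimensional equilibrium problems over the fixed point set that needs neither monotonicity, nor a Minty solution, nor conditions on its own iterates. Under Assumption 1, its cluster points are solutions, and the whole sequence converges in either case of Theorem 1(c). Outside these two cases we claim only convergence to the solution set. With slowly decreasing tolerance, a variant handles every solvable problem satisfying (A1)–(A3).

The cost grows exponentially with the dimension, so the method is suited to problems with few variables. Theorem 3 shows that, for Hölder bifunctions without further structure, the exponent $(n-1)/\tau$ cannot be reduced.
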